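# Beyond Contraction: Exact Diagonality Thresholds for Softmax In-Context TD

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax Transformer can evaluate a policy in context by running weighted softmax temporal difference (TD) learning across its layers. The existing convergence guarantee requires each state to place attention mass $m>(1+\gamma)/2$ on itself, where $\gamma$ is the discount factor. This paper determines how far that requirement can be relaxed. We show that the eigenvalues of the layer update, over all tasks with diagonal mass at least $m$, are dense in an explicit planar region, even with on-policy data and two-dimensional features. We then obtain exact thresholds, for every $\gamma$, for four families of weights. As $\gamma\to1$, the original weights tolerate off-diagonal mass asymptotic to $2(1-\gamma)$, and the best looped weights tolerate $\sqrt{2(1-\gamma)}$. Letting one scalar vary across layers raises the tolerance to $1/3$, and letting all three value weights vary raises it to $1/2$. Finally, we prove that for $m>2/3$ the optimal depth in the third family is $(1-\gamma)^{-\nu}$ up to logarithmic factors, where $\nu=\pi/\bigl(2\arccos\frac{1-m}{2m-1}\bigr)$.

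## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen weights solves a new task from a trajectory placed in its prompt. For policy evaluation, Wang et al. (2025a,b) show that the layers of a linear Transformer can carry out TD updates. Xie et al. (2026a) extend this to softmax attention. With their weights $\theta_*$ and a long context, each layer computes

$$v\;\longmapsto\; v+M(r+\gamma Pv-v),$$

where $P$ is the transition matrix, $r$ is the reward, and $M$ is the stochastic matrix of attention weights between states.

Their convergence and emergence theorems assume that the *diagonal mass* $m=\min_sM(s,s)$ exceeds $(1+\gamma)/2$, which makes each layer a contraction. At $\gamma=0.99$, a state may give only $0.5\%$ of its attention to other states. Achiam et al. (2019) reach the same condition for linearized deep Q-learning, and Xie et al. (2026a) leave its relaxation open. We ask three questions.

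- **(Q1)** Which layer dynamics are possible at diagonal mass $m$?
- **(Q2)** How much diagonal mass does $\theta_*$ need, and can other weights manage with less?
- **(Q3)** How many layers does a weaker diagonal cost?

For (Q1), we find the exact region of possible eigenvalues. For (Q2), we prove matching upper and lower bounds for four families of weights, summarized in Table 1. In particular, for fixed $m<1$ the entire looped parameter space of Xie et al. (2026a) fails at long horizons. The same architecture with untied value weights succeeds at every horizon when $m>1/2$. For (Q3), we find the optimal rate in the third family. Its exponent in the horizon varies continuously with $m$ and tends to infinity as $m\downarrow2/3$.

| Weights | Tolerated $1-m$ as $\gamma\to1$ | $m=0.6$ | $m=0.75$ | $m=0.9$ |
|---|---|---|---|---|
| $\theta_*$, previous guarantee | $(1-\gamma)/2$ | 0.20 | 0.50 | 0.80 |
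| $\Theta_1$: $\theta_*$ | $\sim2(1-\gamma)$ | 0.51 | 0.78 | 0.94 |
| $\Theta_2$: looped, or any step sizes | $\sim\sqrt{2(1-\gamma)}$ | 0.64 | 0.91 | 0.99 |
| $\Theta_3$: untied reward weight | $1/3$ | 0.95 | 1 | 1 |
| $\Theta_4$: all value weights untied | $1/2$ | 1 | 1 | 1 |

*Table 1. The last three columns give the critical discount factor, rounded from the formulas in Section 5. The last four rows are sharp.*

## 2 Background

We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm. Stochastic means row-stochastic. Throughout, $\gamma\in(0,1)$, and the feature dimension $d\ge2$ is fixed.

### 2.1 Policy Evaluation

A *task* consists of a finite state space $\mathcal S$, an irreducible aperiodic transition matrix $P$ with stationary distribution $\mu$, a reward $r\ne0$, and an injective feature map $x:\mathcal S\to\mathbb R^d$. Its value function is $v_\pi\doteq(I-\gamma P)^{-1}r$. The context is a trajectory $S_0,\dots,S_n$ of the chain, with rewards $R_{j+1}=r(S_j)$.

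### 2.2 Transformers and Softmax Self-Attention

We use the single-head architecture with a temporal shift and the sparse weights of Xie et al. (2026a, Sections 4 and 6). Column $j<n$ of the prompt is $(x(S_j),R_{j+1},0,0)$, and the query column is $(x(S_n),0,0,0)$. The parameters $\theta$ are a depth $L$, a score matrix $B\in\mathbb R^{d\times d}$, and value weights $u_0,\dots,u_{L-1}\in\mathbb R^3$.

In layer $l$, column $j$ attends to the columns $k<n$ with weights proportional to $\exp(x(S_k)^\top Bx(S_j))$. It averages their last three entries, takes the inner product with $u_l$, and adds the result to its own last entry. The shift then sets the next-to-last entry of each column $j<n$ to $\gamma$ times the last entry of column $j+1$. The output is the last entry of the query column.

Suppose $S_0,\dots,S_{n-1}$ cover $\mathcal S$. By induction, the last entry of column $j$ after $l$ layers is $v_l(S_j)$, where $v_0=0$ and

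$$v_{l+1}=v_l+\widehat M\bigl(u_{l,1}\,r+u_{l,2}\,\gamma\widehat Pv_l+u_{l,3}\,v_l\bigr).\tag{1}$$

Here $\widehat P$ is the empirical transition matrix, and $\widehat M$ is obtained from

$$M_B(s,s')\doteq\frac{\mu(s')\exp(x(s')^\top Bx(s))}{\sum_{y}\mu(y)\exp(x(y)^\top Bx(s))}$$

by replacing $\mu$ with the empirical state frequencies. Almost surely, $(\widehat M,\widehat P)\to(M_B,P)$ as $n\to\infty$. The weights $\theta_*$ are $B=I$ and $u_l=(1,1,-1)$.

We write $M\doteq M_I$ and call $\min_sM(s,s)$ the *mass* of the task. Assumption 5.1 of Xie et al. (2026a) says that the mass is at least some $m$ with $\gamma<2m-1$. We measure parameters by their worst-case relative error,

$$\mathcal E_m(\theta)\doteq\sup_{\text{tasks of mass}\,\ge m}\ \lim_{n\to\infty}\frac{\|v_L-v_\pi\|}{\|v_\pi\|}.$$

Predicting zero has error $1$.

Our upper bounds hold over a larger class. Call stochastic matrices $(M,P)$ of equal size *admissible* if $\min_sM(s,s)\ge m$. For $B=I$, let $\overline{\mathcal E}_m(\theta)\ge\mathcal E_m(\theta)$ be the supremum of the relative error of recursion (1) over all admissible pairs and all nonzero rewards.

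## 3 The Eigenvalues of Softmax TD Fill an Explicit Region

We begin with (Q1). Fix $m\in(1/2,1)$, and put $\epsilon\doteq1-m$, $\sigma\doteq2m-1$ and $A\doteq M(I-\gamma P)$. For $\lambda\in\mathbb C$, write $t\doteq|\lambda|$ and $\varrho\doteq|\lambda-m|$, and define

$$h(\lambda)\doteq(\varrho-\gamma m)(\varrho-\epsilon)-\gamma\epsilon t,\qquad \Lambda\doteq\{\lambda:h(\lambda)\le0\}.$$

**Theorem 1.**

*(a) For every admissible pair and every $\lambda\notin\Lambda$, the matrix $A-\lambda I$ is invertible and $\|(A-\lambda I)^{-1}\|\le\varrho/h(\lambda)$.*

*(b) The set $\Lambda$ is the closure of the set of eigenvalues of $A$ over all tasks of mass at least $m$.*

The proof is in Appendix B. Part (b) must respect two constraints: the attention matrix comes from a symmetric kernel, and it is coupled to $P$ through $\mu$. We meet both by placing the features on a planar spiral.

**Lemma 1.** *Let $(M_0,P_0)$ be admissible, with $M_0$ upper bidiagonal. Then $(M_0,P_0)$ is a limit of pairs $(M,P)$ of tasks with mass at least $m$ whose features lie in a plane.*

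A second description of $\Lambda$ is useful. If $\varrho\le\epsilon$, then $(\gamma m-\varrho)(\epsilon-\varrho)\le\gamma(m-\varrho)\epsilon\le\gamma t\epsilon$, so $\lambda\in\Lambda$. For $\varrho>\epsilon$, set

$$G(\varrho,t)\doteq\Bigl(\frac m\varrho+\frac{\epsilon t}{\varrho(\varrho-\epsilon)}\Bigr)^{-1},\qquad\text{so that}\qquad h=\varrho(\varrho-\epsilon)\Bigl(1-\frac\gamma G\Bigr).\tag{2}$$

In this range, $\lambda\in\Lambda$ if and only if $G(\varrho,t)\le\gamma$. The function $G$ is strictly increasing in $\varrho$.

## 4 Untied Reward Weights = Polynomial Iteration

We compare four families. Each allows any depth, and the last three allow any $B$.

- $\Theta_1$ consists of $\theta_*$.
- $\Theta_2$ consists of the looped weights $u_l=u\in\mathbb R^3$, together with the step-size schedules $u_l=\alpha_l(1,1,-1)$, $\alpha_l\in\mathbb R$.
- $\Theta_3$ consists of the weights $u_l=(c_l,\alpha_l,-\alpha_l)$ with $c_l,\alpha_l\in\mathbb R$.
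- $\Theta_4$ allows arbitrary $u_l\in\mathbb R^3$.

The looped weights form the space $\Theta^{\text{Looped}}$ of Xie et al. (2026a).

**Lemma 2.** *Let $\theta\in\Theta_3$ have $B=I$ and depth $L$. There is a real polynomial $p$ of degree at most $L$, with $p(0)=1$, such that $v_\pi-v_L=p(A)v_\pi$ on every admissible pair. Every such polynomial arises, even with $\alpha_l\equiv1$. For each bounded open $U\supset\Lambda$ there is $C_U$, independent of $\theta$, with*

$$\max_\Lambda|p|\;\le\;\mathcal E_m(\theta)\;\le\;\overline{\mathcal E}_m(\theta)\;\le\;C_U\sup_U|p|.$$

The proof is in Appendix C. Varying the single scalar $c_l$ therefore reproduces the output of any momentum, averaging or anchoring scheme with predetermined coefficients, without extra memory.

## 5 Inference-Time Convergence

We turn to (Q2). A family *succeeds* at $(m,\gamma)$ if the infimum of $\mathcal E_m$ over the family is zero, and *fails* otherwise. The weights may thus depend on $m$, $\gamma$ and the target accuracy. Define

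$$\Gamma_1(m)\doteq\min_{0\le t\le2}G\bigl(\sqrt{m^2+\epsilon t^2},\,t\bigr),\qquad \Gamma_2(m)\doteq\min_{0\le t\le2}G\bigl(\sqrt{m^2+t^2},\,t\bigr),$$

$$\Gamma_3(m)\doteq\begin{cases}(1-m)\bigl(\sqrt{2m}+\sqrt{2m-1}\bigr)^2,&m<2/3,\\ 1,&m\ge2/3,\end{cases}\qquad\Gamma_4(m)\doteq1.$$

**Theorem 2.** *Let $1/2<m<1$ and $i\in\{1,2,3,4\}$.*

*(a) If $\gamma<\Gamma_i(m)$, then $\Theta_i$ succeeds, and $\overline{\mathcal E}_m\to0$ along a sequence in $\Theta_i$ with $B=I$. For $i\le3$, the decay is geometric in the depth.*

*(b) If $\gamma>\Gamma_i(m)$, then $\Theta_i$ fails.*

*(c) If $\gamma>\Gamma_1(m)$, there is a task of mass at least $m$ on which $\theta_*$ diverges: almost surely, for all large $n$, the norm $\|v_L\|$ grows exponentially in $L$.*

*For $m\le1/2$, all four families fail at every $\gamma$.*

The proof is in Appendix D. The first three thresholds are the discounts at which $\Lambda$ first meets the circle $|1-\lambda|=1$, the imaginary axis, and the negative real axis. We also verify there that $\Gamma_1(m)>2m-1$, so the previous guarantee is never tight, and that as $\epsilon\to0$,

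$$\Gamma_1=1-\tfrac12\epsilon+O(\epsilon^2),\qquad\Gamma_2=1-\tfrac12\epsilon^2+O(\epsilon^3).\tag{3}$$

Because part (a) covers all admissible pairs, it transfers to finite contexts.

**Theorem 3.** *Consider a task of mass greater than $m$. There is $C$, depending only on the task, $m$ and $\gamma$, such that the following holds for $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta_4$ with $B=I$,*

$$\|v_L-v_\pi\|\le\overline{\mathcal E}_m(\theta)\,\frac{\|r\|}{1-\gamma}+C\sqrt{\frac{\log(2/\delta)}n}.$$

The proof is in Appendix D.5. For $\theta_*$, this extends Theorem 2 of Xie et al. (2026a), with different constants, from $\gamma<2m-1$ to the sharp range $\gamma<\Gamma_1(m)$.

## 6 Optimal Depth beyond Contraction

It remains to answer (Q3). For $m>2/3$, the family $\Theta_3$ succeeds at every discount, and we can identify its best rate. Define

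$$\psi\doteq\arccos\frac{1-m}{2m-1},\qquad\nu\doteq\frac\pi{2\psi}.$$

**Theorem 4.** *Let $2/3<m<1$. There are $c,C,\eta_0>0$, depending only on $m$, such that for $\eta\doteq1-\gamma\le\eta_0$ and every $L\ge1$,*

$$\exp(-C\eta^\nu L)\;\le\;\inf_{\theta\in\Theta_3\text{ of depth }L}\mathcal E_m(\theta)\;\le\;\frac C\eta\exp(-c\,\eta^\nu L).$$

*The upper bound also holds for $\overline{\mathcal E}_m$, with $B=I$ and $\alpha_l\equiv1$.*

The proof is in Appendix E. In terms of the horizon $H=1/\eta$, error $\delta$ requires $\Omega(H^\nu\log(1/\delta))$ layers in $\Theta_3$, and $O(H^\nu\log(H/\delta))$ layers suffice. The exponent tends to $1$ as $m\to1$, equals $3/2$ at $m=3/4$, and equals $2$ at $m=1/\sqrt2$. Since $\mathcal E_m$ is nonincreasing in $m$, the depth needed at $m=2/3$ is superpolynomial in $H$.

The exponent comes from the shape of $\Lambda$. As $\gamma\to1$, the region closes around the origin and leaves only a wedge of half-angle $\psi$. The polynomial $p$ must be small on both sides of this wedge and equal $1$ near its tip.

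## 7 Related Works

The closest work is Xie et al. (2026a), from which we take the architecture, the weights $\theta_*$ and the diagonality condition. Achiam et al. (2019, Theorem 2) give a diagonal dominance condition for kernel updates, which becomes $\gamma\le2m-1$ for stochastic weights. Both conditions are sufficient conditions for contraction. We know of no earlier matching necessary condition, or of an earlier description of $\Lambda$.

Other recent ICRL theory treats chain of thought (Xie et al., 2026b), kernel TD (He et al., 2026), Q-learning (Mo et al., 2026), and context compression through Krylov subspaces (Zhao et al., 2026). Yan et al. (2026) connect softmax attention to preconditioned Richardson iteration for regression.

The classical divergence examples for linear TD are off-policy (Baird, 1995; Tsitsiklis and Van Roy, 1997), whereas our contexts are on-policy. Antrobius and Zhang (2026) study exact stability regions for differential TD. For value iteration, which is the case $M=I$, Goyal and Grand-Clément (2023) prove a lower bound of order $\gamma^L$, and Akian et al. (2022) describe spectra that permit acceleration. Theorem 4 shows that a fixed off-diagonal mass raises the horizon exponent of polynomial iterations strictly above one.

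Several of our tools are classical.

- Theorem 1(a) is a small-gain argument, as used for spectral value sets (Hinrichsen and Pritchard, 2005).
- Bidiagonal Toeplitz matrices are a standard source of large resolvents (Reichel and Trefethen, 1992). Building stochastic matrices from polygons goes back to Dmitriev and Dynkin (1946).
- Conformal maps, the Bernstein–Walsh inequality and Faber polynomials are standard in the analysis of polynomial iterations (Eiermann et al., 1985; Driscoll et al., 1998).
- Our construction for $\Theta_4$ combines value functions at several discounts, an idea found in Fedus et al. (2019) and Tang et al. (2021).

## 8 Conclusion

We have found the diagonal mass that softmax in-context TD needs under four families of weights. As the horizon grows, looped weights need the mass to approach $1$. Untying the reward weight lowers the threshold to $2/3$, and untying all value weights lowers it to $1/2$.

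The lower bounds concern the sparse architecture of Section 2 with one shared score matrix. They are worst-case bounds and, like the original assumption, put no limit on the number of states or the feature norms. The constructions for $\Theta_3$ and $\Theta_4$ use exact arithmetic and may have large weights. We do not determine the optimal depth in $\Theta_4$, or whether pretraining finds these weights.

## Appendix A. Auxiliary Lemmas

**Lemma 3** (special case of Fan et al., 2021, Theorem 12). *For a finite irreducible aperiodic Markov chain, there are $c,C>0$ such that the following holds for every initial distribution and every $y>0$. With probability at least $1-Ce^{-cny^2}$, all empirical state frequencies over $n$ steps are within $y$ of their stationary values.*

**Lemma 4** (Runge's theorem). *A holomorphic function on a simply connected planar domain is a locally uniform limit of polynomials.*

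**Lemma 5.** *Let $\theta\in\Theta_4$ and $m<1$. If $m\le1/2$ or $B\ne I$, then $\mathcal E_m(\theta)\ge1$.*

*Proof.* In the limit $n\to\infty$, recursion (1) gives $\|v_L\|\le C_\theta\|M_Br\|$, with $C_\theta$ independent of the task. It suffices to find two-state tasks of mass at least $m$ with $\|v_\pi\|\ge1$ and $M_Br\to0$.

For $m\le1/2$, let all entries of $P$ be $1/2$, let $r=v_\pi=(1,-1)$, and use the features $\pm\tau e_1$. The mass exceeds $1/2$, and $M_Br\to0$ as $\tau\to0$.

For $B\ne I$, choose $w$ with $(B-I)^\top w\ne0$ and $(1+e^{-|w|^2/2})^{-1}\ge m$. Use the features $y$ and $y+w$. Let both rows of $P$ equal $\mu$, where

$$\log\frac{\mu(2)}{\mu(1)}=-w^\top y-\frac{|w|^2}2.$$

Under $M$, the two states attend to state 2 with log-odds $-|w|^2/2$ and $|w|^2/2$, so the mass is at least $m$. Under $M_B$, both log-odds equal $w^\top(B-I)y$ plus terms independent of $y$. Take $y=T(B-I)^\top w$ and let $T\to\infty$. Both rows of $M_B$ tend to $(0,1)$, so $r=(1,0)$ has the required properties. ∎

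This proves the last sentence of Theorem 2. It also lets us assume $B=I$ in all remaining lower bounds.

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1(a)

Write $M=mI+\epsilon Q$ with $Q$ stochastic. Since $\lambda\notin\Lambda$, we have $\varrho>\epsilon$ and $G>\gamma$. Hence

$$(M-\lambda I)^{-1}=\sum_{j\ge0}\frac{(-\epsilon Q)^j}{(m-\lambda)^{j+1}},$$

and this matrix has norm at most $1/(\varrho-\epsilon)$. Moreover,

$$W\doteq(M-\lambda I)^{-1}M=I+\lambda(M-\lambda I)^{-1}=\frac m{m-\lambda}I+\lambda\sum_{j\ge1}\frac{(-\epsilon Q)^j}{(m-\lambda)^{j+1}},$$

so $\|W\|\le1/G$. Now $A-\lambda I=(M-\lambda I)(I-\gamma WP)$ and $\|\gamma WP\|\le\gamma/G<1$. By (2),

$$\|(A-\lambda I)^{-1}\|\le\frac1{(\varrho-\epsilon)(1-\gamma/G)}=\frac\varrho{h(\lambda)}.\qquad∎$$

### B.2 Proof of Lemma 1

Number the states $1,\dots,N$. The case $N=1$ is trivial. After an arbitrarily small perturbation, we may assume that $P_0$ has positive entries and that $m<M_0(s,s)<1$ for $s<N$. Take $P=P_0$, with stationary distribution $\mu$.

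Let $\phi=\pi/(2N)$ and $y_s=(\cos\phi)^{-s}(\cos s\phi,\sin s\phi)$. Then

$$\langle y_s,y_{s+j}\rangle=|y_s|^2\,\frac{\cos j\phi}{\cos^j\phi}.$$

The last factor equals $1$ for $j=0,1$, and is less than $1$ for $j<0$. It is also less than $1$ for $2\le j<N$, because $\cos((j+1)\phi)<\cos(j\phi)\cos\phi$ for $1\le j<N$.

Choose $b_1,\dots,b_N$ with

$$|y_s|^2(b_{s+1}-b_s)=\log\frac{M_0(s,s+1)\,\mu(s)}{M_0(s,s)\,\mu(s+1)}\qquad(s<N),\tag{4}$$

and set $x(s)=(T+b_s/T)\,y_s$. As $T\to\infty$, the score difference $\langle x(s),x(s')-x(s)\rangle$ tends to (4) for $s'=s+1$, and to $-\infty$ for $s'\notin\{s,s+1\}$. Therefore $M\to M_0$. For large $T$, the features are distinct and the mass exceeds $m$. ∎

### B.3 Proof of Theorem 1(b)

By part (a), all eigenvalues lie in the closed set $\Lambda$. For the converse, first let $\lambda\notin\{m,1\}$ satisfy $\varrho\le\epsilon$ or $h(\lambda)<0$.

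**One path.** On $\{0,\dots,k\}$, define a stochastic matrix $M_k$ by $M_k(i,i)=m$ and $M_k(i,i+1)=\epsilon$ for $i<k$, and $M_k(k,k)=1$. Let $W=(M_k-\lambda I)^{-1}M_k$. By triangularity,

$$W(0,0)=\frac m{m-\lambda},\qquad W(0,i)=\frac{\lambda(-\epsilon)^i}{(m-\lambda)^{i+1}}\quad(1\le i<k).$$

As $k\to\infty$, the sum of the moduli of these entries tends to $\infty$ if $\varrho\le\epsilon$, and to $1/G>1/\gamma$ otherwise. So for some $k$ there is $w\in\mathbb C^{k+1}$ with $\|w\|\le1$ such that $v\doteq Ww$ satisfies $\gamma|v(0)|>1$. The definition of $W$ gives $M_k(v-w)=\lambda v$.

**Rotated copies.** Let $\omega=e^{2\pi\mathrm i/q}$. Take $q$ so large that the convex hull of $\{\gamma\omega^jv(0):0\le j<q\}$ contains the closed unit disc. Let $M_0$ be block diagonal with $q$ copies of $M_k$, and put

$$\tilde v(j,i)=\omega^jv(i),\qquad\tilde w(j,i)=\omega^jw(i).$$

Each entry of $\tilde w$ is a convex combination of entries of $\gamma\tilde v$. Hence $\tilde w=\gamma P_0\tilde v$ for some stochastic $P_0$, and

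$$M_0(I-\gamma P_0)\tilde v=M_0(\tilde v-\tilde w)=\lambda\tilde v.$$

By Lemma 1 and continuity of eigenvalues, $\lambda$ is a limit of eigenvalues of tasks of mass at least $m$.

**Remaining points.** The points $m$ and $1$ are limits of other points of the disc $\varrho\le\epsilon$. Now suppose $\varrho>\epsilon$ and $G=\gamma$. Then $\lambda\ne0$, since $G(m,0)=1$. If $\lambda$ is not a positive real, a small rotation toward the positive axis preserves $t$ and decreases $\varrho$, so it decreases $G$. On the positive axis, $G=1-\lambda/\sigma$ for $\lambda<\sigma$, and $G=\lambda-1$ for $\lambda>1$. In each case, $\lambda$ is a limit of points with $h<0$. ∎

## Appendix C. Proof of Lemma 2

Since $Mr=Av_\pi$, the recursion reads $v_{l+1}=(I-\alpha_lA)v_l+c_lAv_\pi$. This gives $p$ by induction. For a step-size schedule, $p(\lambda)=\prod_l(1-\alpha_l\lambda)$. For $\alpha_l\equiv1$,

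$$p(\lambda)=1-\lambda\sum_{l<L}c_l(1-\lambda)^{L-1-l},$$

which ranges over all real polynomials of degree at most $L$ with $p(0)=1$.

Every real vector is the value function of some reward. Thus $\mathcal E_m(\theta)$ is the supremum of $\|p(A)\|$ over tasks of mass at least $m$. The norm dominates the spectral radius, so Theorem 1(b) gives the lower bound.

For the upper bound, choose a cycle in $U\setminus\Lambda$ that winds once around each point of $\Lambda$. Apply Theorem 1(a) to $p(A)=\frac1{2\pi\mathrm i}\oint p(\lambda)(\lambda I-A)^{-1}d\lambda$. ∎

## Appendix D. Proofs of Section 5

### D.1 Geometry of the Region

We have $0\notin\Lambda$. Since $\|A\|\le1+\gamma$, Theorem 1(b) shows that $\Lambda$ is a compact subset of $\{|\lambda|<2\}$. Rotating a point toward the positive axis preserves $t$ and decreases $\varrho$. By (2) and the inclusion $\{\varrho\le\epsilon\}\subset\Lambda$,

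$$\lambda\in\Lambda,\quad|\lambda'|=|\lambda|,\quad\operatorname{Re}\lambda'\ge\operatorname{Re}\lambda\quad\Longrightarrow\quad\lambda'\in\Lambda.\tag{5}$$

On the circle $|1-\lambda|=1$, we have $\varrho^2=m^2+\epsilon t^2$. On the imaginary axis, $\varrho^2=m^2+t^2$. Hence $\Lambda$ meets these sets exactly when $\gamma\ge\Gamma_1$ and $\gamma\ge\Gamma_2$, respectively.

On the negative axis, $\varrho=m+t$. With $y=t+m\sigma$,

$$G=\frac{(m+t)(\sigma+t)}{m\sigma+t}=y+\epsilon(2m+\sigma)+\frac{2m\sigma\epsilon^2}y.$$

The minimizer over $y>0$ is $\epsilon\sqrt{2m\sigma}$. It exceeds $m\sigma$ exactly when $m<2/3$, and then the minimum is $\epsilon(\sqrt{2m}+\sqrt\sigma)^2$. Otherwise the minimum over $t\ge0$ is $G(m,0)=1$. So $\Lambda$ meets the negative axis exactly when $\gamma\ge\Gamma_3$.

To see that $\Gamma_1>\sigma$, take $\gamma=\sigma$. On the circle, $\varrho\le2-m$, so $\varrho-m=\epsilon t^2/(\varrho+m)\ge\epsilon t^2/2$. Also $m-\gamma m=2m\epsilon$ and $\varrho-\epsilon\ge\sigma$. Therefore $h\ge\sigma\epsilon(t^2/2+2m-t)>0$ there.

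For (3), write

$$1-G=\frac{\epsilon t-(\varrho-m)(\varrho-\epsilon)}{m(\varrho-\epsilon)+\epsilon t}.$$

On the circle, this is $\epsilon(t-t^2/2)+O(\epsilon^2)$, uniformly in $t$. On the imaginary axis, it is positive only for $t=O(\epsilon)$, where it equals $\epsilon t-t^2/2+O(\epsilon^3)$. Maximizing over $t$ gives (3).

### D.2 Proof of Theorem 2: Polynomial Families

We apply Lemma 2 in each case.

**The family $\Theta_1$.** Here $p=(1-\lambda)^L$. If $\gamma\ge\Gamma_1$, then $\max_\Lambda|p|\ge1$. Suppose $\gamma<\Gamma_1$. A point of $\Lambda$ with $|1-\lambda|\ge1$ could be rotated by (5) onto the circle, because $0<|\lambda|<2$. So $\Lambda$ is a compact subset of $\{|1-\lambda|<1\}$, which gives geometric decay.

**Part (c).** If $\gamma>\Gamma_1$, then $h<0$ near some point of the circle. By Theorem 1(b), there is a task for which $I-A$ has an eigenvalue $z$ with $|z|>1$. Choose the reward so that $v_\pi$ has a nonzero spectral projection at $z$. For a finite context,

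$$v_L=\hat v-(I-\widehat A)^L\hat v,\qquad\widehat A\doteq\widehat M(I-\gamma\widehat P),\qquad\hat v\doteq(I-\gamma\widehat P)^{-1}r.$$

Almost surely, $\widehat A\to A$ and $\hat v\to v_\pi$. The spectral projection associated with a small disc around $z$ is continuous in the matrix. For large $n$ it therefore does not annihilate $\hat v$, and $\|v_L\|$ grows exponentially.

**Step sizes in $\Theta_2$.** If $\gamma\ge\Gamma_2$, then $\Lambda$ contains an imaginary point, where $\prod_l|1-\alpha_l\lambda|\ge1$ for every schedule. If $\gamma<\Gamma_2$, then (5) places $\Lambda$ in the open right half-plane. A small constant step size $\alpha$ then has $\max_\Lambda|1-\alpha\lambda|<1$. This choice is also looped.

**The family $\Theta_3$.** If $\gamma\ge\Gamma_3$, then $-t\in\Lambda$ for some $t>0$. By (5), $\Lambda$ contains the whole circle $|\lambda|=t$. The maximum principle gives $\max_\Lambda|p|\ge|p(0)|=1$.

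If $\gamma<\Gamma_3$, choose an open $U\supset\Lambda$ that is symmetric under conjugation and has compact closure in $\mathbb C\setminus(-\infty,0]$. Lemma 4, applied to $1/\lambda$, gives a polynomial $q$ with $|1-\lambda q(\lambda)|\le1/2$ on $U$. Averaging $q(\lambda)$ with $\overline{q(\bar\lambda)}$ makes its coefficients real. The powers $p=(1-\lambda q)^j$ give geometric decay. ∎

### D.3 Proof of Theorem 2: All Looped Weights

Let $\gamma>\Gamma_2$. Suppose that some sequence of looped parameters has errors $\mathcal E\to0$. By Lemma 5, we may take $B=I$. Suppressing the sequence index, write $u=(c,b/\gamma,-a)$. Then $v_L=Dr$, where

$$D=c\sum_{l<L}\bigl(I-M(aI-bP)\bigr)^lM,\qquad\|D(I-\gamma P)-I\|\le\mathcal E.\tag{6}$$

**The ratio $b/a$ tends to $\gamma$.** By Lemma 1, the bound (6) also holds for $M=I$ and any stochastic $P$. Every $z$ with $|z|<1$ is an eigenvalue of such a $P$. Indeed, if $v$ lists the $q$-th roots of unity and $q$ is large, each entry of $zv$ is a convex combination of the entries of $v$. Hence

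$$f(z)\doteq c\sum_{l<L}(1-a+bz)^l\longrightarrow\frac1{1-\gamma z}$$

uniformly on the open unit disc. In particular, $b\ne0$ eventually. Pass to a subsequence on which $(a,b)/\sqrt{a^2+b^2}\to(a_\infty,b_\infty)$, and define

$$g(z)\doteq\frac1{\sqrt{a^2+b^2}}\,\frac d{dz}\bigl[(a-bz)f(z)\bigr].$$

This is a real multiple of $(1-a+bz)^{L-1}$, so $g(0)g''(0)\le g'(0)^2$. It also converges locally uniformly to $\kappa/(1-\gamma z)^2$, where $\kappa=\gamma a_\infty-b_\infty$. In the limit, $6\gamma^2\kappa^2\le4\gamma^2\kappa^2$. Thus $\kappa=0$, so $a_\infty\ne0$ and $\beta\doteq b/a\to\gamma$.

**An imaginary eigenvalue gives a contradiction.** Put $A_\beta=M(I-\beta P)$ and $\varphi(\lambda)=\frac ca\bigl(1-(1-a\lambda)^L\bigr)$. Then $\varphi(A_\beta)=D(I-\beta P)$. By (6), $\|D\|\le(1+\mathcal E)/(1-\gamma)$, so

$$\|\varphi(A_\beta)-I\|\le\mathcal E+|\beta-\gamma|\,\|D\|\longrightarrow0$$

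uniformly over tasks of mass at least $m$.

Since $\gamma>\Gamma_2$, we have $h(\mathrm i\tau)<0$ for some $\tau>0$. A fixed disc around $\mathrm i\tau$ therefore lies in the region $\Lambda$ of every discount close to $\gamma$. Theorem 1(b), at discount $\beta$, shows that $\varphi\to1$ uniformly on this disc. By Cauchy's estimate, $\varphi'(\mathrm i\tau)\to0$.

However, $\varphi(0)=0$, and $|\varphi'(\mathrm iy)|=|c|L(1+a^2y^2)^{(L-1)/2}$ is nondecreasing for $y\ge0$. So $|\varphi(\mathrm i\tau)|\le\tau|\varphi'(\mathrm i\tau)|\to0$, a contradiction. ∎

### D.4 Proof of Theorem 2: Untied Weights

We build a block of layers that adds a small-discount value function to $v$ while preserving what $v$ already holds. Fix real $c$ and $|\beta|<\sigma$, and put $A_\beta=M(I-\beta P)$. For every admissible pair,

$$\|A_\beta\|\le2,\qquad\|I-A_\beta\|\le2\epsilon+|\beta|=1-(\sigma-|\beta|).$$

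Let $\alpha=N^{-2/3}$. Apply $N$ layers with $u=-\alpha(0,\beta/\gamma,-1)$, followed by $N$ layers with $u=\alpha(c,\beta/\gamma,-1)$. Together they compute

$$v\longmapsto(I-\alpha^2A_\beta^2)^Nv+c\bigl[I-(I-\alpha A_\beta)^N\bigr](I-\beta P)^{-1}r.$$

As $N\to\infty$,

$$\|(I-\alpha^2A_\beta^2)^N-I\|\le(1+4\alpha^2)^N-1\to0,\qquad\|(I-\alpha A_\beta)^N\|\le e^{-N\alpha(\sigma-|\beta|)}\to0.$$

The block thus tends to the translation $v\mapsto v+c(I-\beta P)^{-1}r$, uniformly over admissible pairs. Concatenating blocks approximates any finite sum $\sum_jc_j(I-\beta_jP)^{-1}r$ with $|\beta_j|<\sigma$. Since $\|r\|\le2\|v_\pi\|$, such a sum differs from $v_\pi$ by at most

$$2\|v_\pi\|\sum_{k\ge0}\Bigl|\gamma^k-\sum_jc_j\beta_j^k\Bigr|.$$

The series can be made arbitrarily small, because the sequences $(\beta^k)_{k\ge0}$ with $|\beta|<\sigma$ span a dense subspace of $\ell_1$. Indeed, a bounded sequence annihilating all of them has a generating function that vanishes on an interval, so it is zero. Hence the infimum of $\overline{\mathcal E}_m$ over $\Theta_4$ is zero. This completes the proof of Theorem 2. ∎

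### D.5 Proof of Theorem 3

The chain of consecutive pairs $(S_j,S_{j+1})$ is irreducible and aperiodic on the support of $P$. The matrices $\widehat M$ and $\widehat P$ are smooth functions of its empirical frequencies near their stationary values. By Lemma 3, for $n\ge C\log(2/\delta)$ there is an event of probability at least $1-\delta$ on which all states are visited, $(\widehat M,\widehat P)$ is admissible, and $\|\widehat P-P\|\le C'\sqrt{\log(2/\delta)/n}$. On this event, $\hat v=(I-\gamma\widehat P)^{-1}r$ satisfies

$$\|v_L-\hat v\|\le\overline{\mathcal E}_m(\theta)\frac{\|r\|}{1-\gamma},\qquad\|\hat v-v_\pi\|\le\frac{\gamma\|\widehat P-P\|\,\|r\|}{(1-\gamma)^2}.$$

Adding the two bounds proves the theorem. ∎

## Appendix E. Proof of Theorem 4

All constants in this appendix depend only on $m$. Let $E$ be the union of the two closed unit discs centered at $\sin\psi\pm\mathrm i\cos\psi$. Their boundary circles cross at $0$ and $2\sin\psi$. In polar coordinates,

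$$E=\{te^{\mathrm i\vartheta}:\ |\vartheta|<\pi-\psi,\ \ 0\le t\le2\sin(\psi+|\vartheta|)\}.$$

We place $\Lambda$ between two scaled and shifted copies of $E$.

**Lemma 6.** *There are $a_1,a_2,b_1,b_2>0$ such that, for all sufficiently small $\eta$,*

$$b_1\eta+a_1E\ \subset\ \Lambda\ \subset\ \operatorname{int}(b_2\eta+a_2E),$$

*and $h\ge\sigma\eta/4$ on the curve $\mathcal C\doteq b_2\eta+a_2\,\partial E$.*

*Proof.* Let $\ell(\lambda)\doteq-\sigma\operatorname{Re}\lambda-\epsilon|\lambda|$. Using $\varrho^2=m^2-2m\operatorname{Re}\lambda+t^2$, we obtain the identity

$$h=\ell+\frac\sigma{2m}t^2+\Bigl(1-\frac\sigma{2m}\Bigr)(\varrho-m)^2+\eta\bigl[m\sigma+m(\varrho-m)+\epsilon t\bigr].$$

Since $|\varrho-m|\le t$, it follows that

$$\ell+\tfrac\sigma2t^2+\eta\sigma(m-t)\ \le\ h\ \le\ \ell+t^2+\eta(1+t).\tag{7}$$

Next, $\ell(te^{\mathrm i\vartheta})=-\sigma t(\cos\vartheta+\cos\psi)$, which is nonnegative for $\pi-\psi\le|\vartheta|\le\pi$. For $0\le\vartheta<\pi-\psi$, the ratio

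$$\frac{\cos\vartheta+\cos\psi}{2\sin(\psi+\vartheta)}=\frac{\cos((\vartheta-\psi)/2)}{2\sin((\vartheta+\psi)/2)}$$

lies between positive constants $\kappa_1\le\kappa_2$. With $a_1=\min\{\sigma\kappa_1/2,1/4\}$ and $a_2=4\kappa_2$, we get

$$\ell(\zeta)\le-2|\zeta|^2\ \text{ on }a_1E,\qquad\ell(\zeta)\ge-\tfrac\sigma4|\zeta|^2\ \text{ outside }\operatorname{int}(a_2E).\tag{8}$$

**Inner inclusion.** Let $b_1=3/(\sigma-\epsilon)$, which is positive because $m>2/3$. For $\zeta\in a_1E$, we have $|\zeta|\le1/2$ and $\ell(\zeta+b_1\eta)\le\ell(\zeta)-3\eta$. For small $\eta$, (7) and (8) give

$$h(\zeta+b_1\eta)\le-2|\zeta|^2-3\eta+2|\zeta|^2+2b_1^2\eta^2+2\eta\le0.$$

**Outer inclusion.** For $\zeta\notin\operatorname{int}(a_2E)$ and $\eta\le1/6$, the same bounds give

$$h(\zeta)\ge\tfrac\sigma4|\zeta|^2+\eta\sigma(m-|\zeta|)\ge\eta\sigma(m-\eta)\ge\sigma\eta/2.$$

On $\{|\lambda|\le2a_2+3\}$, the function $h$ has a Lipschitz constant $K\ge1$ independent of $\gamma$. Put $b_2=\sigma/(4K)$. Then $h(\lambda)\ge\sigma\eta/4$ whenever $|\lambda|\le2a_2+2$ and $\lambda\notin\operatorname{int}(b_2\eta+a_2E)$. This covers $\mathcal C$. It also proves the inclusion, since $\Lambda\subset\{|\lambda|<2\}$. ∎

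**The conformal map.** The map $\zeta\mapsto\zeta/(\zeta-2\sin\psi)$ sends the exterior of $E$, including $\infty$, onto the sector $|\arg|<\psi$. Its $\nu$-th power $\xi(\zeta)$ maps that exterior onto the right half-plane, with $\xi(\infty)=1$. Thus

$$F\doteq\frac{1+\xi}{1-\xi}$$

maps the exterior of $E$ conformally onto the exterior of the unit disc. It has a simple pole at $\infty$, commutes with conjugation, and extends continuously to $\partial E$ with $|F|=1$. Since $\xi(-y)=\bigl(y/(y+2\sin\psi)\bigr)^\nu$,

$$cy^\nu\le\log F(-y)\le Cy^\nu\qquad(0<y\le1).\tag{9}$$

**Lower bound.** Let $p$ have degree at most $L$ and satisfy $p(0)=1$. The function $p(b_1\eta+a_1\zeta)/F(\zeta)^L$ is holomorphic outside $E$, including at $\infty$. Apply the maximum principle at $\zeta=-b_1\eta/a_1$. By Lemma 6,

$$1\le F(-b_1\eta/a_1)^L\,\max_\Lambda|p|.$$

The lower bound follows from (9) and Lemmas 2 and 5.

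**Upper bound.** Let $\Phi(\lambda)\doteq F((\lambda-b_2\eta)/a_2)$. Write $\Phi^L=f+g$, where the Faber polynomial $f$ is the polynomial part of the Laurent expansion at $\infty$. Then $f$ is real and has degree $L$. The function $g$ is holomorphic outside $\mathcal C$, continuous up to $\mathcal C$, and zero at $\infty$.

For every admissible pair, the spectrum of $A$ lies inside $\mathcal C$, while $0$ lies outside. Cauchy's formula gives

$$f(A)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Phi(\lambda)^L(\lambda I-A)^{-1}d\lambda,\qquad g(0)=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Phi(\lambda)^L\,\frac{d\lambda}\lambda.$$

The length of $\mathcal C$ is constant, and $|\Phi|=1$ on it. By Theorem 1(a) and Lemma 6, the resolvent has norm at most $C/\eta$ there. Since $E$ lies in the sector $|\vartheta|\le\pi-\psi$, we also have $|\lambda|\ge b_2\eta\sin\psi$ on $\mathcal C$. Hence $\|f(A)\|+|g(0)|\le C/\eta$.

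The real polynomial $p\doteq(f+g(0))/\Phi(0)^L$ has degree $L$ and satisfies $p(0)=1$. By (9),

$$\|p(A)\|\le\frac C\eta\exp(-c\,\eta^\nu L)$$

for every admissible pair. Lemma 2 realizes $p$ with $B=I$ and $\alpha_l\equiv1$, which completes the proof. ∎
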